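# Nash Regret without a Common Unit: The Price of Scale Invariance in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Nash regret evaluates a bandit algorithm by the Nash social welfare (NSW) of the $T$ agents it serves, one per round. One axiom behind this choice is scale invariance: NSW ranks two policies in the same way whichever unit each agent uses for her utility. Known algorithms for Nash regret, however, average the reports of different agents and so presume a common unit. We ask how far this presumption can be dropped. In our model, each agent reports her reward multiplied by an unknown unit of her own, and any two units differ by a factor of at most $R$.

We show that the minimax Nash regret with $k$ arms is
$$\exp\left(-\frac{\log^2 (T/k)}{2\log (T/k)+\Theta(\log R)}\right),$$
up to a constant factor and to dividing $T/k$ by logarithmic terms. For fixed $k$, Nash regret can therefore vanish if and only if $\log R=o(\log^2T)$. Equivalently, learning takes $\exp(\Theta(\sqrt{\log R}))$ agents, whereas existing techniques need on the order of $R$. Our algorithm does not know $R$.

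## 1 Introduction

A multi-armed bandit algorithm often serves a different person in every round, and its performance is then a question of collective welfare. Barman, Khan, Maiti, and Sawarni [BKMS23] made this view precise through *Nash regret*: the optimal mean minus the geometric mean of the $T$ agents' expected rewards. For $k$ arms they obtained Nash regret $O(\sqrt{k\log T/T})$. They justified the geometric mean, or Nash social welfare (NSW), by the axioms it satisfies.

The axiom that separates NSW from the other generalized means is *scale invariance* [Nas50, Mou04]. If each agent's utility is multiplied by a positive constant of her own, the NSW ranking of policies does not change. A planner who maximizes NSW thus never has to compare one person's unit with another's. This matters in a clinical trial where patients rate their own relief, since two patients may describe the same improvement by very different numbers.

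A planner who must *learn* is in a harder position. Each agent tries only one arm, so every comparison between arms is also a comparison between people. The objective needs no common unit, but the learner appears to need one. The current work quantifies this need.

We keep the arms and the objective of [BKMS23] and change only the feedback. Agent $t$ reports $a_tX_t$, where $X_t$ is her reward and $a_t\in[1/R,1]$ is an arbitrary unknown unit. The case $R=1$ is the original problem, and $R\to\infty$ removes all comparability. Intermediate values express partial comparability in the spirit of Sen [Sen70].

The obvious remedies fail. Reports cannot be normalized, because each agent is seen once. Taking logarithms, clipping, or ranking can change which arm looks best. Averaging the raw reports under random assignment preserves the order of the arms, but a few agents with large units can drown out the rest. This last approach underlies work on adversarially scaled bandits [LMP20]. Here it gives $\widetilde O(\sqrt{Rk/T})$, which is vacuous once $R\ge T/k$.

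**Our Results and Techniques.** For $x>1$ and $L\geq 0$, write
$$\Psi(x,L):=\exp\left(-\frac{\log^2x}{2\log x+L}\right),\qquad\text{and let}\quad n:=\frac{T}{k\log(2k)\log T}.$$
Note that $\Psi(x,0)=1/\sqrt x$. We give an algorithm that achieves Nash regret $O(\Psi(n,200\log R))$ without knowing $R$ (Theorem 1). We also prove that every algorithm incurs $\Omega(\Psi(T/k,\frac1{128}\log R))$, even if it knows $R$ (Theorem 2). The constants multiplying $\log R$ differ, but the two bounds determine three thresholds (Corollary 8). For fixed $k$:

| The minimax Nash regret is | if and only if |
|---|---|
| $T^{-1/2+o(1)}$ | $R=T^{o(1)}$ |
| $T^{-\Omega(1)}$ | $R=T^{O(1)}$ |
| $o(1)$ | $R=T^{o(\log T)}$ |

So some comparability is indispensable, but very little is enough. Nash regret decays polynomially even when $R=T^{10}$, where a single agent's unit can exceed all the others combined. To our knowledge, no earlier result gives vanishing regret for any $R\ge T$.

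The algorithm uses the fact that small powers of the reports are nearly comparable: $a_t^p\in[1/e,1]$ for $p=1/\log R$. It learns how the arms' fractional moments relate to one another and extrapolates to their means. The extrapolation approximates $z^m$, for $m\approx\log R$, by a polynomial of degree about $\sqrt m$, and it amplifies errors exponentially in this degree. This is the source of $\exp(\sqrt{\log R})$. For the lower bound, we construct two arms whose log-rewards share many moments, together with random units that hide the remaining difference.

We also consider a second axiom listed in [BKMS23], independence of unconcerned agents. If agents who are indifferent among the arms can hide in the population, then $R=2T^2$ already forces constant Nash regret (Appendix C).

**Additional Related Work.** Nash regret has been extended to linear bandits [SPB23, SPR26], to sub-Gaussian rewards and generalized means [KJBT25, SPR25, SDR26], and to trajectory-wise welfare [Gho26]. All of these works observe rewards in a common unit.

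The closest model is that of Lykouris, Mirrokni, and Paes Leme [LMP20], in which an adversary scales the *means* of all arms in each round. Their regret weights each round by its scale, which NSW does not do. Their model also allows Bernoulli feedback with means of order $1/R$, where order $R$ rounds are clearly necessary. Our gain comes from the fact that a change of unit scales the whole distribution. The mean test in our algorithm follows their randomized elimination. Common additive perturbations are studied in [KWS18, ZKA+26].

Multiplicative deconvolution typically assumes that the noise distribution is known or can be sampled separately [BG20, BJS23], and neither holds here. We cancel the noise with the cross-relation idea from blind channel identification [XLTK95]. The approximation of monomials is due to Newman and Rivlin [NR76], and we use its probabilistic form from [SV14]. The interpolation nodes in our lower bound adapt Špalek's dual polynomial for OR [Špa08]. Pairing polynomial approximation with moment matching is a familiar strategy in functional estimation; see, e.g., [WY19].

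## 2 Notation and Preliminaries

Logarithms are natural, and $T>k\ge2$ throughout. Arm $i\in[k]$ has an unknown distribution $P_i$ on $[0,1]$ with mean $\mu_i$. Fix an optimal arm $i^*$, and write $\mu^*:=\mu_{i^*}$ and $\Delta_i:=\mu^*-\mu_i$. An *instance of spread $R\geq 1$* consists of these arms and of unknown units $a_1,\dots,a_T\in[1/R,1]$, fixed before play begins.

In round $t$, the algorithm pulls an arm $I_t$ and a reward $X_t\sim P_{I_t}$ is drawn independently. The algorithm observes only the *report* $V_t:=a_tX_t$.

Agent $t$ has expected utility $a_t\mathbb E[\mu_{I_t}]$. With $\bar a:=(\prod_ta_t)^{1/T}$, the algorithm's NSW is $\bar a\,(\prod_t\mathbb E[\mu_{I_t}])^{1/T}$ and the optimal NSW is $\bar a\mu^*$. Removing the common factor $\bar a$ leaves exactly the Nash regret of [BKMS23]:
$$\mathrm{NR}_T:=\mu^*-\Big(\prod_{t=1}^T\mathbb E[\mu_{I_t}]\Big)^{1/T}.$$
Let $\mathrm{NR}^*(k,T,R)$ be its minimax value over instances of spread $R$. The AM-GM inequality gives
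$$\mathrm{NR}_T\ge\frac1T\sum_{t=1}^T\mathbb E[\Delta_{I_t}].\tag{1}$$

For a distribution $P$ on $[0,1]$ and $p>0$, write $M_P(p):=\mathbb E_{X\sim P}[X^p]$. The point mass at $y$ is denoted by $\chi_y$.

## 3 The Moment Confidence Bound Algorithm

Algorithm 1 keeps a set $S$ of active arms and samples uniformly from it. It removes arms with a *mean test* after every epoch, and with a *moment test* that is run only once. Its parameters are
$$\theta:=n^{-1/100},\qquad \delta:=\frac9{\sqrt{\theta n}},\qquad D:=\lceil\log^2n\rceil,\qquad \mathcal E:=\{j/m:\ j,m\in\mathbb N,\ 1\le j\le m\le D\}.$$

Epoch $h$ consists of the $W_h:=2^{h-1}$ rounds $W_h\le t<2W_h$, and has confidence width $\rho_h:=3\sqrt{k\log T/W_h}$. Let $S_h$ be the active set during this epoch. For $i\in S_h$ and $p\in\mathcal E$, define
$$\widehat M_{i,h}(p):=\frac{|S_h|}{W_h}\sum_{t=W_h}^{2W_h-1}\mathbf 1\{I_t=i\}\,V_t^p,\qquad A_h(p):=\frac1{W_h}\sum_{t=W_h}^{2W_h-1}a_t^p.$$
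The statistic $\widehat M_{i,h}(p)$ estimates $A_h(p)M_{P_i}(p)$. The factor $A_h(p)\in[R^{-p},1]$ is unknown, but it is the same for all arms.

The moment test takes place after the first epoch $h^*$ with $W_{h^*}\ge\theta T/\log(2k)$. It considers all reward distributions on a grid that could explain the data. Let $N:=\lceil D/\delta\rceil$ and $\mathcal X:=\{(j/N)^D:j=0,\dots,N\}$. Let $\mathcal K$ be the set of all tuples consisting of distributions $(Q_i)_{i\in S}$ on $\mathcal X$ and numbers $(\beta_p)_{p\in\mathcal E}$ such that
$$\beta_p\geq 1\quad\text{and}\quad\big|M_{Q_i}(p)-\beta_p\widehat M_{i,h^*}(p)\big|\le2\delta\beta_p\qquad\text{for all }i\in S,\ p\in\mathcal E.\tag{2}$$
The *moment confidence bound* of arm $i\in S$ is its largest gap under any such explanation:
$$\mathrm{MCB}_i:=\max_{j\in S}\ \max_{(Q,\beta)\in\mathcal K}\ \big(M_{Q_j}(1)-M_{Q_i}(1)\big)\ \ge 0.\tag{3}$$
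We set $\mathrm{MCB}_i:=0$ if $\mathcal K$ is empty. The constraints (2) are linear in $(Q,\beta)$, so all the values (3) are obtained from at most $k^2$ linear programs of size polynomial in $T$.

> **Algorithm 1: Moment Confidence Bound**
>
> **Input:** $k$ and $T$.
>
> Set $S\leftarrow[k]$. For epochs $h=1,2,\dots$, until $T$ rounds have been played:
>
> 1. In each round of the epoch, pull an arm drawn uniformly at random from $S$.
> 2. *(Mean test.)* Keep the arms $i\in S$ with $\sqrt{\widehat M_{i,h}(1)}\ge\max_{j\in S}\sqrt{\widehat M_{j,h}(1)}-2\rho_h$.
> 3. *(Moment test.)* If $h=h^*$, compute (3) for the remaining set $S$, and keep the arms $i\in S$ with $\mathrm{MCB}_i\le\min_{j\in S}\mathrm{MCB}_j+60\theta$.

**Theorem 1.** *Suppose $n>1$. On every instance of spread $R$, Algorithm 1 satisfies*
$$\mathrm{NR}_T=O\left(\min\left\{\sqrt{R/n},\ \gamma\right\}\right),\qquad\text{where }\ \gamma:=\exp\left(-\frac{\log^2n}{100\log\max\{R,n\}}\right).$$
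*In particular, $\mathrm{NR}_T=O(\Psi(n,200\log R))$. The implied constants are absolute.*

### 3.1 Regret Analysis

All the bounds in Theorem 1 are at least $n^{-1/2}$. We may therefore assume that $n$ exceeds an absolute constant, so that $\theta\le1/4$, $\delta\le1$, and $|\mathcal E|\le D^2\le T$. We may also assume $\log R\le\log^2n$, since otherwise the minimum in the theorem is at least $e^{-1/100}$. Note that $\gamma\ge\theta$, with equality when $R\le n$.

Let $\widetilde T$ be the last round of epoch $h^*$. Since $\theta T/\log(2k)=\theta nk\log T>1$, the definition of $h^*$ gives
$$\widetilde T\le\frac{4\theta T}{\log(2k)}\le T\qquad\text{and}\qquad\rho_{h^*}\le\frac3{\sqrt{\theta n}}=\frac\delta3.\tag{4}$$

Define the good event $G$ by requiring that, for all completed epochs $h$, all $i\in S_h$, and all $p\in\mathcal E$,
$$\Big|\sqrt{\widehat M_{i,h}(p)}-\sqrt{A_h(p)M_{P_i}(p)}\Big|\le\rho_h.$$
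Appendix A bounds its probability.

**Lemma 1.** $\mathbb P\{G\}\ge1-1/T$.

The next claim, proved in Appendix B, converts per-round guarantees into a bound on Nash regret.

**Claim 2.** *Let $\mu^*>0$ and $\tau\ge0$. Suppose that $\mathbb E[\mu_{I_t}]\ge\mu^*/(2k)$ in all rounds $t\le\tau$, and that $\mathbb E[\Delta_{I_t}]\le\mu^*/2$ in all rounds $t>\tau$. Then*
$$\mathrm{NR}_T\le\frac{\mu^*\tau\log(2k)}T+\frac2T\sum_{\tau<t\leq T}\mathbb E[\Delta_{I_t}].$$

Our main analytic tool says that fractional moments determine the mean, even when their accuracy deteriorates like $R^p$.

**Lemma 3.** *Let $m\ge\log R$ be a positive integer. Let $Y,Y'$ be random variables in $[0,1]$ such that $|\mathbb E[Y^{j/m}]-\mathbb E[(Y')^{j/m}]|\le\eta R^{j/m}$ for $j=1,\dots,m$. Then, for every real $d>0$,*
$$|\mathbb E[Y]-\mathbb E[Y']|\le4e^{-d^2/(2m)}+\eta e^{2d}.$$

*Proof.* Let $C_j$ be the Chebyshev polynomial defined by $C_j(\cos\phi)=\cos(j\phi)$, and let $B$ be a sum of $m$ independent uniform signs. Since $\mathbb E[\cos(B\phi)]=\cos^m\phi$, we have $z^m=\mathbb E[C_{|B|}(z)]$ on $[-1,1]$. Consider the polynomial
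$$q(z):=\mathbb E\big[C_{|B|}(z)\,\mathbf 1\{|B|\le d\}\big],$$
whose degree is at most $\min\{d,m\}$. As $|C_j|\le1$ on $[-1,1]$, Hoeffding's inequality gives
$$|q(z)-z^m|\le\mathbb P\{|B|>d\}\le2e^{-d^2/(2m)}\qquad\text{for }z\in[0,1].\tag{5}$$

The absolute values of the coefficients of $C_j$ sum to at most $e^j$. This follows by induction from $C_{j+1}=2zC_j-C_{j-1}$ and $2e+1\le e^2$. Hence the corresponding sum for $q$ is at most $e^d$. For $j\le d$ we also have $R^{j/m}\le e^d$. Therefore
$$\big|\mathbb E[q(Y^{1/m})]-\mathbb E[q((Y')^{1/m})]\big|\le\eta e^{2d}.$$
Applying (5) at $z=Y^{1/m}$ and at $z=(Y')^{1/m}$ finishes the proof. ∎

The remaining lemmas describe the two tests under $G$:

- Lemma 4: the mean test keeps $i^*$ and removes arms whose gaps are visible in the raw reports.
- Lemma 5: the moment confidence bounds control the true gaps, and the bound for $i^*$ is small.
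- Lemma 6: the moment test leaves only good arms, and it keeps $i^*$ whenever the mean test still needs it.

The proof of Lemma 4 is routine and appears in Appendix B.

**Lemma 4.** *Assume that $G$ holds and that $i^*\in S_h$ for a completed epoch $h$. Then $i^*$ passes the mean test of epoch $h$, and every arm $i$ that passes it has $\Delta_i\le8\rho_h\sqrt{R\mu^*}$.*

In particular, under $G$, arm $i^*$ belongs to the set $S$ on which the moment test is run.

**Lemma 5.** *Assume that $G$ holds. Then (a) $\Delta_i\le\mathrm{MCB}_i+\delta$ for all $i\in S$, and (b) $\mu^*\,\mathrm{MCB}_{i^*}\le60\gamma^2$.*

*Proof.* We drop the subscript $h^*$. By $G$ and (4), for all $i\in S$ and $p\in\mathcal E$,
$$\big|\widehat M_i(p)-A(p)M_{P_i}(p)\big|\le\rho(2+\rho)\le\delta.\tag{6}$$

(a) Obtain $Q_i$ from $P_i$ by rounding each value $x$ up to the grid $\mathcal X$. This increases $z=x^{1/D}$ by at most $1/N$. For $p\in\mathcal E$ we have $1\le Dp\le D$, so $x^p=z^{Dp}$ increases by at most $D/N\le\delta$. Thus
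$$0\le M_{Q_i}(p)-M_{P_i}(p)\le\delta.$$
Together with (6), this shows that (2) holds with $\beta_p=1/A(p)\ge1$. Taking $j=i^*$ in (3) gives $\mathrm{MCB}_i\ge\mu^*-(\mu_i+\delta)$.

(b) Fix any $(Q,\beta)\in\mathcal K$ and any $j\in S$. By (2) and (6), for each $i\in S$ and $p\in\mathcal E$,
$$A(p)M_{P_i}(p)=\frac{M_{Q_i}(p)}{\beta_p}+e_i(p),\qquad\text{where }|e_i(p)|\le3\delta.$$
Cross-multiplying these identities for the arms $i^*$ and $j$ cancels $\beta_p$:
$$A(p)\big|M_{P_{i^*}}(p)M_{Q_j}(p)-M_{P_j}(p)M_{Q_{i^*}}(p)\big|=\big|e_{i^*}(p)M_{Q_j}(p)-e_j(p)M_{Q_{i^*}}(p)\big|\le6\delta.$$
Let $Y$ be the product of independent draws from $P_{i^*}$ and $Q_j$. Let $Y'$ be the product of independent draws from $P_j$ and $Q_{i^*}$. Since $A(p)\ge R^{-p}$, we have shown that
$$|\mathbb E[Y^p]-\mathbb E[(Y')^p]|\le6\delta R^p\qquad\text{for all }p\in\mathcal E.$$

Write $\Lambda:=\log\max\{R,n\}$. Apply Lemma 3 with $m=\lceil\Lambda\rceil\le D$, $d=\frac15\log n$, and $\eta=6\delta=54n^{-0.495}$. Using $1/m\ge1/\Lambda-1/\Lambda^2$ and $\Lambda\ge\log n$, we get
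$$4e^{-d^2/(2m)}\le4e^{1/50}\gamma^2\le5\gamma^2,\qquad\eta e^{2d}=54n^{-0.095}\le54\theta^2\le54\gamma^2.$$
Finally, since $\mu_j\le\mu^*$,
$$\mu^*\big(M_{Q_j}(1)-M_{Q_{i^*}}(1)\big)\le\mu^*M_{Q_j}(1)-\mu_jM_{Q_{i^*}}(1)=\mathbb E[Y]-\mathbb E[Y']\le60\gamma^2.$$
Maximizing over $j$ and $(Q,\beta)$ proves (b). ∎

**Lemma 6.** *Assume that $G$ holds. Every arm $i$ that passes the moment test has $\Delta_i\le130\gamma$. If, in addition, $R\le n$ and $\mu^*\ge\theta$, then $i^*$ passes the test.*

*Proof.* If $\mu^*<\gamma$, then every arm has $\Delta_i<\gamma$. Otherwise, Lemma 5(b) gives $\mathrm{MCB}_{i^*}\le60\gamma$. By Lemma 5(a) and $\delta\le9\theta$, a passing arm then has
$$\Delta_i\le60\gamma+60\theta+\delta\le130\gamma.$$
If $R\le n$ and $\mu^*\ge\theta$, then $\gamma=\theta$ and so $\mathrm{MCB}_{i^*}\le60\theta$. All the values (3) are nonnegative, so $i^*$ passes. ∎

### 3.2 Proof of Theorem 1

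Suppose that $t$ lies in an epoch $h$ for which $G$ implies $i^*\in S_h$. Given the past, $I_t$ is uniform on $S_h$. Hence
$$\mathbb E[\mu_{I_t}]\ge\frac{\mu^*}k\,\mathbb P\{i^*\in S_h\}\ge\frac{\mu^*}{2k}.\tag{7}$$
By Lemma 4, this applies to every $t\le\widetilde T$.

*The bound $O(\gamma)$.* Since $\mathrm{NR}_T\le\mu^*$, we may assume $\mu^*>262\gamma$. For $t>\widetilde T$, Lemmas 1 and 6 give
$$\mathbb E[\Delta_{I_t}]\le130\gamma+1/T\le131\gamma\le\mu^*/2.$$
Claim 2 with $\tau=\widetilde T$, together with (4), yields $\mathrm{NR}_T\le4\theta+262\gamma\le266\gamma$.

*The bound $O(\sqrt{R/n})$.* Let $\varepsilon:=\sqrt{R/n}\ge1/T$. We may assume $\mu^*>100\varepsilon$, which forces $R\le n$. Define
$$b_t:=48\sqrt{\frac{R\mu^*k\log T}t}=48\varepsilon\sqrt{\frac{\mu^*T}{t\log(2k)}}.$$
A round $t$ of epoch $h+1$ satisfies $t<4W_h$. So, if $G$ holds and $i^*\in S_h$, Lemma 4 gives $\Delta_{I_t}\le b_t$. For $t=1$ this inequality is trivial. There are now two cases.

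*Case 1: $\mu^*\ge\theta$.* Under $G$, Lemmas 4 and 6 show that $i^*$ is never removed. Thus, in every round, (7) holds and $\Delta_{I_t}\le b_t$ under $G$.

*Case 2: $\mu^*<\theta$.* The same two conclusions hold for $t\le\widetilde T$. Any arm pulled later has passed the mean test of epoch $h^*$. Under $G$, Lemma 4 and (4) bound its gap by $8\rho_{h^*}\sqrt{R\theta}\le24\varepsilon$. Hence $\mathbb E[\Delta_{I_t}]\le25\varepsilon\le\mu^*/4$ for $t>\widetilde T$.

In both cases, every round satisfies
$$\mathbb E[\mu_{I_t}]\ge\frac{\mu^*}{2k}\qquad\text{and}\qquad\mathbb E[\Delta_{I_t}]\le b_t+25\varepsilon.$$
Let $\tau:=192^2\varepsilon^2T/(\mu^*\log(2k))$. For $t>\tau$ we have $b_t\le\mu^*/4$, so Claim 2 applies. Using $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ and $\varepsilon\le1$, we obtain
$$\mathrm{NR}_T\le192^2\varepsilon^2+192\varepsilon+50\varepsilon=O(\varepsilon).$$

*Comparison with $\Psi$.* Write $\ell:=\log n$ and $L:=\log R$. If $L\le\ell/2$, then
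$$\tfrac12(\ell-L)(2\ell+200L)=\ell^2+L(99\ell-100L)\ge\ell^2,$$
so $\sqrt{R/n}\le\Psi(n,200L)$. If $L>\ell/2$, then $100\max\{L,\ell\}\le200L$, so $\gamma\le\Psi(n,200L)$. ∎

**Remark 1.** The lower limit on the units was used only through $A_h(p)\ge R^{-p}$. By the AM-GM inequality, it is enough that the units lie in $(0,1]$ and have geometric mean at least $1/R$ in each completed epoch.

**Remark 2.** Utilitarian welfare admits no comparable guarantee. Let $R\ge T$, $a_1=1$, and $a_t=1/R$ for $t>1$. Choose an arm that is pulled with probability at most $1/2$ in round 1. Let it always pay 1, and let the other arms pay 0. The algorithm then obtains at most $3/4$ of the optimal sum of utilities. Thus, without a common unit, NSW is learnable in a range of $R$ where utilitarian welfare is not.

## 4 Lower Bound for Nash Regret

This section shows that the form of the guarantee in Theorem 1 cannot be improved.

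**Theorem 2.** *For all $T>k\ge2$ and $R\ge1$,*
$$\mathrm{NR}^*(k,T,R)\ge10^{-3}\,\Psi\!\left(\frac Tk,\frac{\log R}{128}\right).$$

### 4.1 Two Arms with Nearly Identical Reports

**Lemma 7.** *Let $d\ge1$ be an integer and let $L>0$. There exist distributions $P^+,P^-$ on $[0,1]$ and a random unit $a\in[e^{-L},1]$ such that, for $X^\pm\sim P^\pm$ independent of $a$:*

*(a) the laws of $aX^+$ and $aX^-$ are within total variation distance $e^{-d}$;*

*(b) $\mathbb E[X^+]-\mathbb E[X^-]\ge\frac1{16}\exp(-32d^2/L)$.*

*Proof.* Let $\lambda:=L/(2d^2)$. Take the nodes $y_0:=0$, $y_1:=\lambda/4$, and $y_{j+1}:=\lambda j^2$ for $1\le j\le d-1$. Define weights and a signed measure by
$$w_j:=\prod_{i\in[d]\setminus\{j\}}\frac{y_i}{y_i-y_j}\quad(j\in[d]),\qquad\nu:=\chi_0-\sum_{j=1}^dw_j\chi_{y_j}.$$
For any function $f$, the integral $\int f\,\mathrm d\nu$ equals $(-1)^dy_1\cdots y_d$ times the divided difference $f[y_0,\dots,y_d]$. In particular, $\nu$ has total mass zero. If $f$ is $d$ times continuously differentiable, the mean value theorem for divided differences gives
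$$\Big|\int f\,\mathrm d\nu\Big|\le\frac{y_1\cdots y_d}{d!}\|f^{(d)}\|_\infty=\frac{\lambda^d\,d!}{4d^2}\|f^{(d)}\|_\infty\le\Big(\frac{\lambda d}e\Big)^d\|f^{(d)}\|_\infty.\tag{8}$$
The last step uses $d!\le ed\,(d/e)^d$.

*The distributions.* Wallis's product gives $w_1=\prod_{i=1}^{d-1}\frac{i^2}{i^2-1/4}\le\pi/2$. With $r:=d-1$, the other weights satisfy
$$|w_{j+1}|=\frac1{4j^2-1}\prod_{i\in[r]\setminus\{j\}}\frac{i^2}{|i^2-j^2|}=\frac1{4j^2-1}\cdot\frac{2(r!)^2}{(r-j)!\,(r+j)!}\le\frac2{4j^2-1},$$
and these bounds sum to at most 1. So the total variation norm of $\nu$ is at most $2+\pi/2<4$. Since $\nu(\{0\})=1$, we can write $\nu=\zeta(\nu^+-\nu^-)$ with probability measures $\nu^\pm$ on the nodes and $1\le\zeta\le2$. Let $P^\pm$ be the law of $e^{-Y}$ for $Y\sim\nu^\pm$.

Let $a:=e^{-Z}$, where $Z$ is a sum of $d$ independent uniform variables on $[0,L/d]$.

*Part (a).* Let $g$ be continuous with $|g|\le1$, and put $f(y):=\mathbb E[g(y+Z)]$. The derivative of an average over an interval of length $L/d$ is $d/L$ times a forward difference with step $L/d$. Thus $f^{(d)}$ is $(d/L)^d$ times a $d$-fold forward difference of $g$, and $\|f^{(d)}\|_\infty\le(2d/L)^d$. By (8),
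$$\Big|\int\mathbb E[g(y+Z)]\,\mathrm d\nu(y)\Big|\le\Big(\frac{2\lambda d^2}{eL}\Big)^d=e^{-d}.$$
The supremum of the left side over $g$ is $2\zeta$ times the total variation distance between the laws of $-\log(aX^+)$ and $-\log(aX^-)$. This proves (a).

*Part (b).* Let $H$ be a sum of independent exponential variables with rates $y_1,\dots,y_d$. By partial fractions,
$$\mathbb E[e^{-sH}]=\prod_{j=1}^d\frac{y_j}{y_j+s}=\sum_{j=1}^dw_j\frac{y_j}{y_j+s}.$$
So $H$ has density $u\mapsto\sum_jw_jy_je^{-y_ju}$, and
$$\zeta\big(\mathbb E[X^+]-\mathbb E[X^-]\big)=1-\sum_{j=1}^dw_je^{-y_j}=\mathbb P\{H\le1\}.\tag{9}$$

Set $s:=9/\lambda$, and tilt the probability measure by $e^{-sH}/\mathbb E[e^{-sH}]$. The summands of $H$ become independent exponentials with rates $y_j+s$. The tilted mean of $H$ is therefore
$$\sum_{j=1}^d\frac1{y_j+s}\le\frac1{\lambda/4+s}+\int_0^\infty\frac{\mathrm du}{\lambda u^2+s}\le\frac{1+\pi/2}{\sqrt{\lambda s}}<\frac78.$$
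By Markov's inequality, the tilted probability of $\{H\le1\}$ is at least $1/8$. With $x:=3/\lambda$, it follows that
$$\mathbb P\{H\le1\}\ge\mathbb E\big[e^{-sH}\mathbf 1\{H\le1\}\big]\ge\frac18\mathbb E[e^{-sH}]\ge\frac18\Big((1+4x^2)\prod_{j\ge1}\Big(1+\frac{x^2}{j^2}\Big)\Big)^{-1}.$$
Here $1+4x^2\le e^{2x}$, and the infinite product equals $\sinh(\pi x)/(\pi x)\le e^{\pi x}$. Since $(2+\pi)x\le16/\lambda=32d^2/L$ and $\zeta\le2$, equation (9) gives (b). ∎

### 4.2 Proof of Theorem 2

In this proof, write $\ell:=\log(T/k)$ and $L:=\log R$. Fix an integer $0\le d\le\ell$, with $d=0$ if $L=0$. For $d\ge1$, take $P^\pm$ and $a$ from Lemma 7. For $d=0$, take $P^+=\chi_1$, $P^-=\chi_0$, and $a=1$. These satisfy both conclusions of the lemma, with $d^2/L$ read as 0.

Let $\varepsilon:=\frac14e^{-(\ell-d)/2}\le\frac14$, and define
$$P:=\tfrac12P^++\tfrac12P^-,\qquad P':=\tfrac{1+\varepsilon}2P^++\tfrac{1-\varepsilon}2P^-.$$
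By Lemma 7(b), the mean of $P'$ exceeds that of $P$ by $\Delta\ge\frac\varepsilon{32}\exp(-32d^2/L)$.

Draw the units $a_1,\dots,a_T$ as independent copies of $a$. The algorithm then faces an ordinary stochastic bandit whose feedback is the reports. Let $F$ and $F'$ be the report laws of $P$ and $P'$, and let $f^\pm$ be the densities of $aX^\pm$ with respect to a common measure. Then
$$\frac{\mathrm dF'}{\mathrm dF}=1+\varepsilon\varphi,\qquad\text{where }\varphi:=\frac{f^+-f^-}{f^++f^-}\in[-1,1].$$
We have $\mathbb E_F[\varphi]=0$, and Lemma 7(a) gives $\mathbb E_F[\varphi^2]\le\mathbb E_F|\varphi|\le e^{-d}$. Since $-\log(1+u)\le-u+u^2$ for $u\ge-1/2$,
$$\mathrm{KL}(F\,\|\,F')\le\varepsilon^2e^{-d}=\frac k{16T}.$$

We now use the change of measure of [ACFS02]. Fix an algorithm. When all arms have distribution $P$, some arm $j$ is pulled at most $T/k$ times in expectation. Change the distribution of that arm to $P'$. By the divergence decomposition [LS20, Lemma 15.1], the KL divergence between the two transcripts equals this expected number of pulls times $\mathrm{KL}(F\|F')$, which is at most $1/16$. By Pinsker's inequality, the expected number of pulls of $j$ after the change is at most
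$$T/k+T/\sqrt{32}\le3T/4.$$
So the right side of (1), averaged over the units, is at least $\Delta/4$. Some fixed sequence of units attains at least this average. On that instance,
$$\mathrm{NR}_T\ge\frac1{512}\exp\Big(-\frac{\ell-d}2-\frac{32d^2}L\Big).\tag{10}$$

It remains to choose $d$. Put $\sigma:=L/64$, $U:=2\ell+\sigma$, and $d_0:=\ell\sigma/U\le\ell$. Then
$$\frac{\ell-d_0}2+\frac{32d_0^2}L=\frac{\ell^2}U\Big(1+\frac\sigma{2U}\Big)\le\frac{\ell^2}{U-\sigma/2}=\frac{\ell^2}{2\ell+L/128}.$$
Taking $d=\lfloor d_0\rfloor$ in (10) loses a factor of at most $\sqrt e$, and $512\sqrt e<10^3$. ∎

Together, the two theorems give the thresholds stated in the introduction.

**Corollary 8.** *Let $T\to\infty$, and let $k$ and $R$ vary with $T$ so that $\log(T/k)/\log\log T\to\infty$. Then:*

1. *$\mathrm{NR}^*=(T/k)^{-1/2+o(1)}$ if and only if $\log R=o(\log(T/k))$;*
2. *$\mathrm{NR}^*=(T/k)^{-\Omega(1)}$ if and only if $\log R=O(\log(T/k))$;*
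3. *$\mathrm{NR}^*\to0$ if and only if $\log R=o(\log^2(T/k))$.*

*Proof.* With $\ell=\log(T/k)$, the hypothesis gives $\log n=(1-o(1))\ell$. Theorems 1 and 2 then read
$$\frac{(1-o(1))\,\ell^2}{2\ell+200\log R}-O(1)\ \le\ \log\frac1{\mathrm{NR}^*}\ \le\ \frac{\ell^2}{2\ell+\frac1{128}\log R}+O(1),$$
and each equivalence follows. ∎

## 5 Conclusion and Future Work

Nash social welfare is defined without comparing agents' units, but it cannot be maximized from bandit feedback unless those units are somewhat comparable. The requirement is mild: for a fixed number of arms and a small fixed target regret, a spread of $R$ costs $\exp(\Theta(\sqrt{\log R}))$ agents.

We have not determined the constant multiplying $\log R$, and hence not the exact exponent of $T$ when $R=T^c$. The logarithmic gap between $n$ and $T/k$ also remains. Other natural directions are units that depend on the history of play, and agents who choose their units strategically.

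## References

[ACFS02] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.

[BG20] D. Belomestny and A. Goldenshluger. Nonparametric density estimation from observations with multiplicative measurement errors. *Annales de l'IHP, Probabilités et Statistiques*, 56(1), 2020.

[BJS23] S. Brenner Miguel, J. Johannes, and M. Siebel. Multiplicative deconvolution under unknown error distribution. arXiv:2308.08423.

[BKMS23] S. Barman, A. Khan, A. Maiti, and A. Sawarni. Fairness and welfare quantification for regret in multi-armed bandits. *AAAI*, 2023. arXiv:2205.13930.

[Gho26] A. Ghosh. Nash social welfare for multi armed bandits: Trajectory-wise expected and high probability regret. arXiv:2610.07737.

[KJBT25] A. Krishna, P. G. John, A. Barik, and V. Y. F. Tan. p-Mean regret for stochastic bandits. *AAAI*, 2025. arXiv:2412.10751.

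[KWS18] A. Krishnamurthy, Z. S. Wu, and V. Syrgkanis. Semiparametric contextual bandits. *ICML*, 2018.

[LMP20] T. Lykouris, V. Mirrokni, and R. Paes Leme. Bandits with adversarial scaling. *ICML*, 2020. arXiv:2003.02287.

[LS20] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[Mou04] H. Moulin. *Fair Division and Collective Welfare*. MIT Press, 2004.

[Nas50] J. Nash. The bargaining problem. *Econometrica*, 18(2), 1950.

[NR76] D. J. Newman and T. J. Rivlin. Approximation of monomials by lower degree polynomials. *Aequationes Mathematicae*, 14, 1976.

[SDR26] D. Sarkar, S. Dutta, and S. Ray Chowdhury. Price of fairness in bandits: A tight minimax characterization. arXiv:2607.13402.

[Sen70] A. Sen. Interpersonal aggregation and partial comparability. *Econometrica*, 38(3), 1970.

[Špa08] R. Špalek. A dual polynomial for OR. arXiv:0803.4516.

[SPB23] A. Sawarni, S. Pal, and S. Barman. Nash regret guarantees for linear bandits. *NeurIPS*, 2023. arXiv:2310.02023.

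[SPR25] D. Sarkar, N. Pandey, and S. Ray Chowdhury. Revisiting social welfare in bandits: UCB is (nearly) all you need. Preprint, 2025.

[SPR26] D. Sarkar, N. Pandey, and S. Ray Chowdhury. Improved algorithms for Nash welfare in linear bandits. arXiv:2601.22969.

[SV14] S. Sachdeva and N. Vishnoi. Faster algorithms via approximation theory. *Foundations and Trends in Theoretical Computer Science*, 9(2), 2014.

[WY19] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47(2), 2019.

[XLTK95] G. Xu, H. Liu, L. Tong, and T. Kailath. A least-squares approach to blind channel identification. *IEEE Transactions on Signal Processing*, 43(12), 1995.

[ZKA+26] L. Zierahn, W. M. Koolen, S. Agrawal, C. Katsimerou, and D. van der Hoeven. Best arm identification for bandits with shifting means. arXiv:2610.10488.

## Appendix A: Proof of Lemma 1

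Let $\Sigma$ be a sum of independent random variables in $[0,1]$, with mean $v>0$. By the Chernoff bound, $\exp(-(s\log(s/v)-s+v))$ bounds both $\mathbb P\{\Sigma\ge s\}$ for $s\ge v$ and $\mathbb P\{\Sigma\le s\}$ for $0\le s\le v$. From $\log u\le u-1$ we get
$$s\log(s/v)=-2s\log\sqrt{v/s}\ge2s-2\sqrt{sv},$$
so $s\log(s/v)-s+v\geq(\sqrt s-\sqrt v)^2$. Hence, for all $x>0$,
$$\mathbb P\big\{|\sqrt\Sigma-\sqrt v|>x\big\}\le2e^{-x^2}.$$
This also holds trivially when $v=0$.

Condition on the history before epoch $h$, and fix $i\in S_h$ and $p\in\mathcal E$. The variables $\mathbf 1\{I_t=i\}V_t^p$ in this epoch are independent and lie in $[0,1]$. Their sum has mean $W_hA_h(p)M_{P_i}(p)/|S_h|$. Take $x=3\sqrt{\log T}$ and rescale by $\sqrt{|S_h|/W_h}\le\sqrt{k/W_h}$. The corresponding inequality in $G$ then fails with probability at most $2T^{-9}$. There are at most $T^3$ triples $(h,i,p)$, so $\mathbb P\{G^c\}\le2T^{-6}\le1/T$. ∎

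## Appendix B: Missing Proofs from Section 3.1

*Proof of Claim 2.* Since $1-e^{-x}\le x$,
$$\mathrm{NR}_T\le\frac{\mu^*}T\sum_{t=1}^T\log\frac{\mu^*}{\mathbb E[\mu_{I_t}]}.$$
Each term with $t\le\tau$ is at most $\log(2k)$. Each remaining term is at most $2\mathbb E[\Delta_{I_t}]/\mu^*$, because $-\log(1-x)\le2x$ on $[0,1/2]$. ∎

*Proof of Lemma 4.* Write $A:=A_h(1)\ge1/R$. Under $G$, every $j\in S_h$ satisfies
$$\sqrt{\widehat M_{i^*,h}(1)}\ge\sqrt{A\mu^*}-\rho_h\ge\sqrt{A\mu_j}-\rho_h\ge\sqrt{\widehat M_{j,h}(1)}-2\rho_h,$$
so $i^*$ passes. If arm $i$ passes, then comparing it with $i^*$ gives $\sqrt{A\mu_i}\ge\sqrt{A\mu^*}-4\rho_h$. Therefore
$$\Delta_i\le2\sqrt{\mu^*}\big(\sqrt{\mu^*}-\sqrt{\mu_i}\big)\le8\rho_h\sqrt{R\mu^*}.\qquad∎$$

## Appendix C: Counterexample with Unconcerned Agents

Call an agent *unconcerned* if she reports a fixed value in $[0,1]$ whichever arm is pulled. The algorithm is not told who these agents are. As they are unaffected by its choices, Nash regret is computed over the concerned agents only.

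**Theorem 3.** *Let $k=2$ and $R=2T^2$. If unconcerned agents are allowed, then every algorithm has Nash regret at least $1/81$ on some instance.*

*Proof.* Let $m:=\lceil2\log_2T\rceil$, $r:=2/3$, and $Z:=\sum_{j=0}^mr^j\in[1,3]$. Then $2^m\le R$ and $r^m\le1/T$. We define two environments. In both, $P_1$ is uniform on $\{0,\frac12,1\}$.

- In environment A, a concerned agent has unit $2^{-j}$ with probability $r^{m-j}/Z$, for $0\le j\le m$. The second arm is $P_2:=P_1+\frac13(\chi_{1/2}-r\chi_1-(1-r)\chi_0)$, so $\mu_1-\mu_2=1/18$.
- In environment B, every concerned agent has unit $2^{-m}$. The second arm is $P_2:=P_1+\frac1{3Z}(\chi_{1/2}-\chi_0)$, so $\mu_2-\mu_1\ge1/18$.

Let $F_i^A$ and $F_i^B$ be the laws of a concerned agent's report for arm $i$. The sum over $j$ in environment A telescopes, and we obtain
$$F_2^A-F_1^A=\tfrac1{3Z}\big(\chi_{2^{-m-1}}-\chi_0+r^{m+1}(\chi_0-\chi_1)\big),\qquad F_2^B-F_1^B=\tfrac1{3Z}\big(\chi_{2^{-m-1}}-\chi_0\big).$$

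Draw the agents independently, and make each one unconcerned with probability $1/2$. An unconcerned agent's value is drawn from $F_1^B$ in environment A, and from $F_1^A$ in environment B. Arm 1 now has the same report law in both environments. The two report laws of arm 2 are within total variation distance $r^{m+1}/(6Z)\le1/(9T)$.

The two transcripts are therefore within total variation distance $1/9$. So, in one of the environments, the worse arm is pulled at least $4T/9$ times in expectation. Whether agent $t$ is concerned is independent of $I_t$. Hence the expected sum of gaps over the concerned agents is at least
$$\frac{4T}9\cdot\frac12\cdot\frac1{18}=\frac T{81}.$$
Fix a sequence of agents that attains at least this value. It contains at most $T$ concerned agents, so applying (1) to them finishes the proof. ∎
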